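# Exact Signal Scanning with Limited Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** The number of input reads that exact dense scanning requires is determined as a function of the available memory, for a given filter or network and over all algorithms. For every linear filter, any algorithm that emits its outputs in order can be replaced by a block recursive filter with almost the same memory and a constant factor more reads. For deep chains of one repeated linear layer, the tradeoff is a power law. Its exponent is zero or one for stride two and can be irrational for stride three. A chain of one repeated binary analytic pooling kernel can be scanned with bounded memory and bounded reads per output if and only if the kernel is a sum up to a change of variable. For generic Convolutional Neural Networks, shifted passes in the mixed fashion of Thom and Gritschneder are optimal up to a factor independent of the depth.

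## I. Introduction

A sliding window covers each sample of a signal many times, so an algorithm must either remember what it has seen or read it again. The cost of this choice depends on the function inside the window. A moving average, for example, needs one register and two reads per output, however long the window is.

For Convolutional Neural Networks (CNNs), Thom and Gritschneder [1] proved several scanning schemes exact. Among them are fragmentation, due to Giusti *et al.* [2], and shift-and-stitch [3]. They compare the schemes by counting function evaluations and find shift-and-stitch redundant. The ranking is reversed if memory is counted. A left-to-right pass with fragmentation reads each sample once, but its memory is proportional to the receptive field. Shift-and-stitch needs many passes, but retains only a few values per layer. Is this redundancy the necessary price of a small memory, and which networks escape it as the moving average does?

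Earlier results do not settle this. Saha *et al.* [4] bound the memory of CNN evaluation when recomputation is forbidden, and Demmel and Dinh [5] bound the data movement of reordered convolution loops. Neither setting admits shortcuts such as the running sum. Andersson and Yehudayoff [6] determine the memory required by every linear filter, but past samples cannot be read again in their model.

Rereading is allowed in the method of Borodin and Cook [7]. It gives tight bounds for Fourier transforms, for almost all matrices and for worst-case convolution [8], [9], and nearly tight bounds for some sliding window statistics [10]. These results exhibit hard instances and do not determine the cost of an arbitrary given filter. On the algorithmic side, integrator-comb filters [11] and tail-canceling recursive filters [12], [13] generalize the running sum. No converse to these constructions appears to be known.

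This paper contributes

- (i) such a converse, which characterizes the cost of in-order scanning for *every* linear filter up to absolute constants,
- (ii) the resulting tradeoff for *every* chain of one repeated single-channel linear layer,
- (iii) a dichotomy for *every* binary analytic pooling kernel with non-vanishing partial derivatives, valid in any output order, and
- (iv) matching bounds for generic CNNs with rectification and max-pooling, also valid in any output order.

Section II fixes the model. Sections III to VI establish (i) to (iv) in turn, and Sect. VII discusses what remains open. An appendix transfers (i) from real registers to finite words.

## II. Prerequisites

This section recalls processing chains, defines the admissible algorithms and proves the inequality behind all lower bounds.

### A. Notation and Processing Chains

Indices start at zero, and $[a,b)$ is an interval of integers. The submatrix of $J$ with rows in $I$ and columns outside $Q$ is $J[I,Q^c]$. The space of real polynomials of degree less than $m$ is $\mathcal P_m$. Polynomials are identified with their coefficient sequences, and they act on two-sided sequences by $(u\varphi)_n=\sum_i u_i\varphi_{n-i}$.

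A *subsignal compatible transformation* with receptive field size $B$ maps a signal $\xi$ with $D$ samples to $y_i=f(\xi_i,\dots,\xi_{i+B-1})$, $i\in[0,D-B+1)$, for a fixed function $f$.

A *processing chain* has $L$ layers. Layer $j$ slides a function $f_j$ of $c_j$ adjacent samples over its input, and then applies a pooling kernel $g_j$ to non-overlapping blocks of $k_j$ samples. Write $k_j^*:=k_1\cdots k_j$ and $K:=k_L^*$. A window of length

$$B=K+\sum\nolimits_{j=1}^L k_{j-1}^*(c_j-1)=1+\sum\nolimits_{j=1}^L k_{j-1}^*(c_j+k_j-2)\tag{1}$$

yields one output sample. Dense scanning computes this sample for all windows. Two results of [1] are used:

- *Dilated fashion.* The dense output is obtained if each layer applies $f_j$ and $g_j$ at every position to samples spaced $k_{j-1}^*$ apart.
- *Mixed fashion.* If the first $\ell$ layers keep their strides and the remaining layers use fragmentation, every $k_\ell^*$-th sample of the dense output is obtained.

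Shift-and-stitch is the case $\ell=L$, repeated for all $K$ shifts.

### B. Scanners

A function is *tame* if its domain is a countable union of Borel sets on each of which it is Lipschitz. This includes arithmetic, comparisons, rounding and all continuously differentiable functions.

**Definition 1.** A *scanner with $S\ge1$ registers* has an integer control state and a register vector in $\mathbb R^S$, both with fixed initial values. The control state determines the next action: read a specified sample $\xi_n$, emit a specified sample $y_i$, or stop. For each control state, the emitted value, the next control state and the next register vector are tame functions of the registers and of the sample just read. On every input, the scanner must emit each $y_i$ exactly once, with the correct value, and stop. It is *sequential* if it emits $y_0,y_1,\dots$ in this order.

For a given transformation, take the least worst-case number of reads of a scanner for length $D$ and divide by $D$. The upper limit as $D\to\infty$ is denoted by $R(S)$, or by $R_{\rm seq}(S)$ if only sequential scanners are admitted. A scanner may be tailored to the network and may choose its reads adaptively. Its arithmetic and discrete memory are free.

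The following is a real-variable form of the rank argument used in [6]–[8].

**Lemma 2.** *Let the transformation be continuously differentiable on an open set $O\subseteq\mathbb R^D$, with Jacobian $J$, and fix a scanner with $S$ registers. For almost every $\xi\in O$, every contiguous part of the run satisfies*

$$\operatorname{rank}J(\xi)[I,Q^c]\le S,$$

*where $Q$ and $I$ are the sets of positions read and emitted in that part.*

*Proof.* Classify inputs by the finite sequence of control states and Lipschitz pieces that they visit. This gives countably many Borel classes, so it suffices to consider one class and one part of its run. There $I$ and $Q$ are fixed, and $y_I=\Psi(s,\xi_Q)$ for a Lipschitz function $\Psi$, where $s\in\mathbb R^S$ is the register vector at the start of the part.

Suppose a minor of size $S+1$, with rows $I'\subseteq I$ and columns $C\subseteq Q^c$, is non-zero on a subset of positive measure. By Fubini's theorem, the coordinates outside $C$ can be fixed so that the remaining slice has positive measure. The map $\xi_C\mapsto y_{I'}$ is a local diffeomorphism at each point of the slice, so the image has positive measure in $\mathbb R^{S+1}$. But $\xi_Q$ is fixed, so this image lies in a Lipschitz image of a subset of $\mathbb R^S$, which is a null set. ∎

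The lemma is always applied by cutting the run after every $m$-th emission. If the rank condition forces $|Q|\ge q$ in each complete part, the cost is at least $q/m$.

## III. Linear Subsignal Compatible Transformations

Here $y_i=\sum_e h_e\xi_{i+e}$ for a non-zero polynomial $h$, so row $i$ of the Jacobian is $z^ih$. A block version of the tail-canceling filters of [12] is introduced first. It is then shown that no sequential scanner is substantially better.

### A. Block Recursive Scanners

**Definition 3.** The *recursive cost* of $h$ is

$$\operatorname{Rec}_h(S):=\min\left\{\frac{|\operatorname{supp}(uh)+[0,b)|}{b}\ :\ u\ne0,\ b\ge1,\ \deg u+b\le S\right\}.$$

**Lemma 4.** *It holds that $R_{\rm seq}(S)\le\operatorname{Rec}_h(S)$.*

*Proof.* Let $r:=\deg u$ and $v:=uh$. Then

$$\sum\nolimits_{t=0}^r u_ty_{i+t}=\sum\nolimits_e v_e\xi_{i+e}.\tag{2}$$

The first $r$ outputs are computed directly. Afterwards, $r$ registers hold the latest outputs, and $b$ registers accumulate the right-hand side of (2) for $b$ consecutive values of $i$. This takes one read for each element of a translate of $\operatorname{supp}(v)+[0,b)$. Since $u_r\ne0$, the next $b$ outputs follow successively, each replacing its accumulator. The cost of the start and of a shorter final block is bounded independently of $D$. ∎

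### B. Optimality of Block Recursive Scanners

Lemma 2 implies that $h$ satisfies a short recurrence wherever reads are rare. Different places may have different recurrences, however, and their number is not bounded in terms of $S$. The next result merges all of them into one recurrence of order barely above $S$.

**Lemma 5.** *Let $0<\varepsilon\le1$ and $m:=4S$, and let $Q\subset\mathbb Z$ be finite. Define functionals $\lambda_n(u):=(uh)_n$ on $\mathcal P_m$, and suppose that those with $n\notin Q$ span a space of dimension at most $S$. Then there is $u\ne0$ with $\deg u\le(1+\varepsilon)S$ such that $\operatorname{supp}(uh)$ is covered by at most $3|Q|/(\varepsilon S)$ intervals of length $m$.*

*Proof.* Call the cell $C_t:=[tm,(t+1)m)$ *light* if $E_t:=C_{t-1}\cup C_t\cup C_{t+1}$ contains at most $\varepsilon S$ elements of $Q$. At most $3|Q|/(\varepsilon S)$ cells are not light. It therefore suffices to make $uh$ vanish on the finitely many light cells that meet $[0,\deg h+m)$.

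*Local recurrences.* Let $C_t$ be light. The $\lambda_n$ with $n\in E_t$ span a space of dimension at most $2S$. Hence some non-zero $p\in\mathcal P_{2S+1}$ has $(ph)_n=0$ on $E_t$. Write $p=z^ep_t$ with $p_t(0)\ne0$. As $0\le e<m$, the sequence $p_th$ vanishes on $C_{t-1}\cup C_t$. The first and last coefficients of $p_t$ are non-zero, so the restriction of $h$ to these two cells extends to a two-sided sequence $\varphi_t$ with $p_t\varphi_t=0$. Consequently,

$$\lambda_n(u)=(u\varphi_t)_n\quad\text{for all }n\in C_t,\ u\in\mathcal P_m.\tag{3}$$

*Merging.* The light cells are processed one at a time. Let $\Lambda$ be the span of the $\lambda_n$ with $n\notin Q$ in the processed cells. Starting from $u=1$, a polynomial $u$ is maintained which annihilates all processed $\varphi_t$ and satisfies

$$(1-\varepsilon/2)\deg u\le\dim\Lambda.\tag{4}$$

Since $\dim\Lambda\le S$, this implies $\deg u\le(1+\varepsilon)S\le2S$.

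For the next cell $C_t$, let $\pi$ generate the ideal of polynomials that annihilate $\psi:=u\varphi_t$. It divides $p_t$, so $\pi(0)\neq0$ and $d:=\deg\pi\le2S$. The polynomial $u$ is replaced by $\pi u$. To preserve (4), it must be shown that $\dim\Lambda$ grows by at least $(1-\varepsilon/2)d$. Assume $d\ge1$.

The cell $C_t$ contains $\lfloor m/d\rfloor$ disjoint intervals of length $d$, which cover at least $2S$ positions. One of them, say $X$, thus contains at most $\varepsilon d/2$ elements of $Q$. Consider the subspace $u\mathcal P_d\subseteq\mathcal P_m$, formed with the old $u$. By (3), the old space $\Lambda$ vanishes on it.

The $d$ functionals $\lambda_n$, $n\in X$, are linearly independent on this subspace. Indeed, suppose $v\in\mathcal P_d$ and $v\psi$ vanishes on $X$. The recurrence $\pi(v\psi)=0$ then gives $v\psi=0$. Thus $\pi$ divides $v$, and $v=0$. Hence $\dim\Lambda$ grows by at least $|X\setminus Q|\ge(1-\varepsilon/2)d$.

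By (3), the final product $uh$ vanishes on all processed cells. ∎

**Theorem 6.** *For every $h\ne0$, $S\ge1$ and $0<\varepsilon\le1$, with $S':=\lfloor(1+\varepsilon)S\rfloor+\lceil\varepsilon S\rceil$,*

$$\frac{\varepsilon^2}{60}\operatorname{Rec}_h(S')\ \le\ R_{\rm seq}(S)\ \le\ \operatorname{Rec}_h(S).$$

*Proof.* The upper bound is Lemma 4. For the lower bound, cut the run after every $m=4S$ emissions. By Lemma 2, the read set $Q$ of each part satisfies the hypothesis of Lemma 5 after a shift. Use the resulting $u$ with $b:=\lceil\varepsilon S\rceil\le S$. Then

$$\operatorname{Rec}_h(S')\le\frac{3|Q|}{\varepsilon S}\cdot\frac{m+b}{b}\le\frac{60}{\varepsilon^2}\cdot\frac{|Q|}{m},\tag{5}$$

and the claim follows. ∎

Thus non-linear operations, adaptive reads and multirate processing offer a sequential scanner only a bounded advantage over (2).

The restriction on the order is necessary. Let $h=\sum_{e<c}z^{eM}$ with $M\ge3c$. Processing the $M$ fragments one after another gives $R(c)\le1$. If $\deg u<M$, however, then $uh$ consists of $c$ separate copies of $u$. Hence $\operatorname{Rec}_h(3c)\ge c$ and $R_{\rm seq}(c)\ge c/60$.

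## IV. Processing Chains with a Repeated Linear Layer

This section evaluates Theorem 6 for deep chains. A single-channel convolution followed by linear pooling with stride $k\ge2$ computes $\sum_e a_e\xi_{ki+e}$ for a *mask* $a\neq0$. Repeating this layer $L$ times gives $K=k^L$ and

$$h_L(z)=a(z)\,a(z^k)\cdots a(z^{k^{L-1}}).$$

### A. The Number of Occupied Fragments

Let $d:=\deg a$ and $V:=\mathcal P_{d+1}$. Define linear maps $A_0,\dots,A_{k-1}$ on polynomials by $ua=\sum_rz^r(A_ru)(z^k)$. For a word $\omega\in[0,k)^n$, put $A_\omega:=A_{\omega_n}\cdots A_{\omega_1}$ and $[\omega]:=\sum_i\omega_ik^{i-1}$. Induction gives

$$uh_n=\sum\nolimits_\omega z^{[\omega]}(A_\omega u)(z^{k^n}).\tag{6}$$

Since $\deg h_n\le d(k^n-1)$, all components $A_\omega u$ lie in $V$ if $u\in V$ or $\deg u<k^n$.

Let $\tau(u,n)$ be the number of non-zero components in (6). Equivalently, it is the number of residue classes modulo $k^n$ that meet $\operatorname{supp}(uh_n)$. Let $\tau_n$ be its minimum over non-zero $u\in V$.

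**Lemma 7.** *There is $\rho\in[1,k]$ with $k^{-d-1}\rho^n\le\tau_n\le\rho^n$ for all $n$.*

*Proof.* Invariance of $V$ gives $\tau_{n+n'}\ge\tau_n\tau_{n'}$. By Fekete's lemma, $\rho:=\lim\tau_n^{1/n}$ exists and $\tau_n\le\rho^n$.

For non-zero $u\in V$, let $U$ be the span of all $A_\omega u$. Words of length at most $d$ suffice to span it, because $\dim V=d+1$. Let $\mu_n$ count the words of length $n$ with $A_\omega U\ne0$. Invariance of $U$ gives $\mu_{n+n'}\le\mu_n\mu_{n'}$. Hence $\mu_n^N\ge\mu_{nN}\ge\tau_{nN}$ for all $N$, and $\mu_n\ge\rho^n$. Finally,

$$\mu_n\le\sum\nolimits_{j=0}^d\tau(u,n+j)\le k^{d+1}\tau(u,n).\qquad∎$$

### B. The Power Law and Its Exponent

**Theorem 8.** *Let $\alpha:=\log_k\rho$. For all $L$ and all $d<S\le K$,*

$$R_{\rm seq}(S)=\Theta\big((K/S)^\alpha\big),$$

*with constants depending only on $a$ and $k$. Moreover:*

*(a) $\alpha=0$ if and only if $a(z)=\kappa z^eq(z^k)/q(z)$ for a constant $\kappa$, an integer $e$ and a polynomial $q\ne0$.*

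*(b) If $k=2$, every other mask has $\alpha=1$.*

*Proof.* For the lower bound, Theorem 6 gives $R_{\rm seq}(S)\ge\operatorname{Rec}_{h_L}(3S)/60$. Let $j$ be minimal with $k^j\ge3S$. If $j>L$, then $K<3S$ and the trivial bound $\operatorname{Rec}\ge1$ suffices. Otherwise let $\deg u+b\le3S$. By (6),

$$uh_L=\sum\nolimits_{|\omega|=j}z^{[\omega]}\big((A_\omega u)\,h_{L-j}\big)(z^{k^j}).$$

Some $A_\omega u$ is a non-zero element of $V$. Thus $\operatorname{supp}(uh_L)$ contains at least $\tau_{L-j}$ points at mutual distance at least $k^j\ge b$, and $\operatorname{Rec}_{h_L}(3S)\ge\tau_{L-j}$.

For the upper bound, let $j$ be maximal with $(d+1)k^j\le S$, and let $u\in V$ attain $\tau_{L-j}$. Use the multiplier $u(z^{k^j})$ and $b:=k^j$. The product with $h_L$ is $h_j(z)\,(uh_{L-j})(z^{k^j})$. Its second factor has at most $(d+1)\tau_{L-j}$ terms, and $\deg h_j+b\le(d+1)b$. Hence $\operatorname{Rec}_{h_L}(S)\le(d+1)^2\tau_{L-j}$. In both bounds $k^j=\Theta(S)$, so Lemma 7 yields the power law.

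Call a polynomial $\tilde a$ a *reduct* of $a$ if $q(z)a(z)=z^e\tilde a(z)q(z^k)$ for some polynomial $q\ne0$ and integer $e$. This relation is transitive. It also preserves $\rho$. To see this, mark the quantities of $\tilde a$ with a tilde. Telescoping shows that $qh_n$ is a power of $z$ times $\tilde h_n(z)q(z^{k^n})$, so

$$\tilde\tau(u,n)=\tau(qu,n)\le(\deg q+1)\,\tau(u,n).$$

For either mask, $\tau(v,n)\ge\tau_{n-n_0}$ whenever $v\neq0$, $\deg v<k^{n_0}$ and $n\ge n_0$. Minimizing the equality over non-zero $u\in\tilde V$ thus gives $\rho\le\tilde\rho$. Minimizing the inequality over non-zero $u\in V$ gives $\tilde\rho\le\rho$.

(a) The condition says that $a$ has a constant reduct, and constants have $\rho=1$. Conversely, let $\rho=1$, so that $\tau_n=1$ for all $n$. Choose $n\ge1$ with $k^{n-1}>2d$. A non-zero polynomial always has a non-zero component, so there are non-zero $u_0,\dots,u_n\in V$ with $u_ia=z^{r_i}u_{i+1}(z^k)$ for $i<n$. The quotients $v_i:=u_{i+1}/u_i$ satisfy

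$$v_i(z)=z^{r_{i+1}-r_i}\,v_{i+1}(z^k).$$

Counted with multiplicity, $v_0$ therefore has $k^{n-1}$ times as many zeros and poles in $\mathbb C\setminus\{0\}$ as $v_{n-1}$. It has at most $2d$, and hence none. So $u_1=\kappa z^eu_0$, and the relation for $i=0$ exhibits a constant reduct.

(b) Replace $a$ by a reduct of least degree $d$, where $d\ge1$ by assumption. Then $a(0)\ne0$. Further, $a(z)$ and $a(-z)$ are coprime. Otherwise their greatest common divisor is a non-constant polynomial $q(z^2)$, and $a(z)q(z)/q(z^2)$ is a reduct of smaller degree.

If $A_ru=0$, then $u(z)a(z)=\pm u(-z)a(-z)$, so $a(-z)$ divides $u$. Thus $A_0$ and $A_1$ are injective on $\mathcal P_d$, which they map into itself. Hence $\tau(u,n)=2^n$ for non-zero $u\in\mathcal P_d$.

If $\deg u=d$, then $A_0u$ has degree $d$, while $A_1u$ and $A_1A_0u$ lie in $\mathcal P_d$. Should both of the latter vanish, $u$ and $A_0u$ would be scalar multiples of $a(-z)$. Then $ua=\kappa u(z^2)$, which gives a constant reduct. Therefore $\tau_n\ge2^{n-2}$ and $\rho=2$. ∎

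The masks in (a) include those of integrator-comb filters [11], and they are familiar from the classification of refinable splines [14]. The coprimality argument in (b) is modeled on the theory of local linear independence of refinable functions, where dilation two is also special [15], [16].

**Example 9.** A two-tap convolution followed by average pooling over three samples has $a=(1+\gamma z)(1+z+z^2)/3$. Let $\gamma>0$, so that no tap of $h_L$ vanishes. With $q=1-z$, the mask $(1+\gamma z)/3$ is a reduct. For this reduct, all components are constants after one step, and each non-zero constant has two non-zero components. Hence $\rho=2$ and $\alpha=\log_32\approx0.63$.

## V. Non-Linear Pooling Kernels

Let $\Omega$ be an open interval and let $g\colon\Omega^2\to\Omega$ be real analytic, with partial derivatives $\partial_1g$ and $\partial_2g$ that vanish nowhere. This section considers $L$ layers of pooling with $g$, so $B=K=2^L$. The *nodes of level $v$* are given by

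$$F_0(n):=\xi_n,\qquad F_{v+1}(n):=g\big(F_v(n),F_v(n+2^v)\big),$$

and $y_i=F_L(i)$.

### A. Additive Kernels

**Definition 10.** The kernel is *additive* if

$$\varphi(g(x,x'))=\kappa\big(\varphi(x)+\varphi(x')\big)+\kappa_0$$

for constants $\kappa\ne0$ and $\kappa_0$, and an analytic function $\varphi$ whose derivative vanishes nowhere.

Average pooling, $L^p$ pooling of positive samples and log-sum-exp pooling are additive.

Different fragments group four adjacent nodes differently. One forms $G:=g(g(x_1,x_2),g(x_3,x_4))$, while another forms $g(x_2,x_3)$. The following determinant tests whether both extract the same information from the middle pair:

$$\Delta(x_1,\dots,x_4):=\frac{\partial G}{\partial x_2}\,\partial_2g(x_2,x_3)-\frac{\partial G}{\partial x_3}\,\partial_1g(x_2,x_3).$$

Its vanishing is a form of the generalized associativity equation [17].

**Lemma 11.** *If $\Delta$ vanishes identically, then $g$ is additive.*

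*Proof.* With $\theta:=\partial_2g/\partial_1g$, the assumption reads

$$\theta\big(g(x_1,x_2),g(x_3,x_4)\big)\,\frac{\partial_1g(x_3,x_4)}{\partial_2g(x_1,x_2)}=\theta(x_2,x_3).$$

Take logarithms of absolute values and differentiate in $x_1$ and $x_4$. This shows $\partial_1\partial_2\log|\theta|=0$ on an open set, and hence on $\Omega^2$. Thus $\theta(x,x')=\psi'(x')/\varphi'(x)$ for analytic $\varphi,\psi$ with non-vanishing derivatives. Substitution yields

$$\frac{\partial_1(\psi\circ g)(x_3,x_4)}{\psi'(x_3)}=\frac{\partial_2(\varphi\circ g)(x_1,x_2)}{\varphi'(x_2)}.$$

The two sides have no variable in common, so both equal a constant $\kappa\ne0$. The right-hand side gives $\partial_1\partial_2(\varphi\circ g)=0$ and, after division by $\theta$,

$$\partial_1(\varphi\circ g)(x,x')=\kappa\,\varphi'(x)\,\varphi'(x')/\psi'(x').$$

Therefore $\varphi'/\psi'$ is constant. The left-hand side now gives $\partial_1(\varphi\circ g)(x,x')=\kappa\varphi'(x)$, and integration finishes the proof. ∎

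### B. Rank Bounds and the Dichotomy

Call $\xi$ *regular* if $\Delta\ne0$ on every quadruple $(F_v(n+t2^v))_{t=0}^3$. These four nodes depend on disjoint samples with non-zero derivatives, so they define an open map. If $g$ is not additive, then $\Delta$ composed with this map is a non-zero analytic function. Almost every signal is then regular.

**Lemma 12.** *Let $J$ be the Jacobian at a regular signal.*

*(a) If $P=2^v\le K/4$, the set $I$ is an interval of $2P$ outputs, and $|Q|<K/8$, then $\operatorname{rank}J[I,Q^c]>P/2$.*

*(b) If $I$ is any set of $m\ge1$ outputs and $4m|Q|<K$, then $\operatorname{rank}J[I,Q^c]\ge m^{2/3}$.*

*Proof.* (a) Shift the indices so that $I=[0,2P)$. Fix $t\equiv2\pmod4$ with $2\le t\le K/P-2$. For $i\in[0,P)$, put $n:=tP+i$, $x_2:=F_v(n-P)$ and $x_3:=F_v(n)$. The output $y_i$ depends on these two nodes only through $G=F_{v+2}(n-2P)$. The output $y_{i+P}$ depends on them only through $g(x_2,x_3)$.

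As $\Delta\ne0$, some linear combination of the two outputs has derivative zero in $x_2$ and non-zero in $x_3$. The corresponding combination of rows vanishes in the columns $[tP,n)$ and is non-zero in column $n$. As $i$ varies, this gives a triangular system, so the $P$ columns in $[tP,(t+1)P)$ are independent. There are $K/(4P)$ such disjoint intervals, and one of them contains fewer than $P/2$ elements of $Q$.

(b) A more general claim is proved by downward induction on $v\le L$. Let $I\ne\emptyset$ lie in one residue class modulo $2^v$. Let $J_v$ be the Jacobian of these outputs with respect to the nodes of level $v$ in that class, and let $Q$ be a set of such nodes. The claim is that for real $m$,

$$\tfrac14\le m\le|I|\ \text{ and }\ 4m|Q|<2^{L-v}\quad\Longrightarrow\quad\operatorname{rank}J_v[I,Q^c]\ge m^{2/3}.$$

Each row has $2^{L-v}$ non-zero entries, and different rows start in different columns. This proves the claim if $m\le1$ or $Q=\emptyset$. In all other cases $2^{L-v}>4$.

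Split $I$ modulo $2^{v+1}$ into $I_0$ and $I_1$ with $|I_0|\ge|I_1|$, and put $m_r:=m|I_r|/|I|$. Let $I_2$ be a larger one of the two classes of $I_1$ modulo $2^{v+2}$. Define two sets of nodes:

- $Q_0$ contains the nodes of level $v+1$, in the class of $I_0$, whose arguments both lie in $Q$. Then $|Q_0|\le|Q|/2$.
- $Q_2$ contains the nodes $G(x_1,\dots,x_4)$ of level $v+2$, in the class of $I_2$, for which $x_2$ or $x_3$ lies in $Q$. Then $|Q_2|\le|Q|$.

Let $(u_0,u_2)$ belong to the left kernel of $J_v[I_0\cup I_2,Q^c]$. Consider a node $G\notin Q_2$ in the class of $I_2$. The node $g(x_2,x_3)$ then lies in the class of $I_0$. Let $\gamma$ be the entry of $u_2J_{v+2}$ at $G$, and $\gamma'$ the entry of $u_0J_{v+1}$ at $g(x_2,x_3)$. The columns $x_2$ and $x_3$ give

$$\gamma\,\frac{\partial G}{\partial x_2}+\gamma'\,\partial_1g(x_2,x_3)=0,\qquad\gamma\,\frac{\partial G}{\partial x_3}+\gamma'\,\partial_2g(x_2,x_3)=0.$$

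As $\Delta\ne0$, it follows that $\gamma=0$. So $u_2$ lies in the left kernel of $J_{v+2}[I_2,Q_2^c]$. If $u_2=0$, then $u_0$ lies in the left kernel of $J_{v+1}[I_0,Q_0^c]$, because the partial derivatives of $g$ are non-zero. Counting dimensions gives

$$\operatorname{rank}J_v[I,Q^c]\ge\operatorname{rank}J_{v+1}[I_0,Q_0^c]+\operatorname{rank}J_{v+2}[I_2,Q_2^c].$$

The induction hypothesis applies to the first term with $m_0$. Unless $I_1$ is empty, it applies to the second with $\max\{m_1/2,1/4\}\le m/4$. In either case the rank is at least $(m-m_1)^{2/3}+(m_1/2)^{2/3}$. This expression is concave in $m_1\in[0,m/2]$. It is at least $m^{2/3}$ at both endpoints, since $2^{-2/3}+4^{-2/3}>1$. ∎

**Theorem 13.** *If $g$ is additive, then $R_{\rm seq}(1)\le2$ for every depth $L$. Otherwise, for all $L$ and $S$,*

$$R_{\rm seq}(S)\ge\frac{K}{64\,S}\qquad\text{and}\qquad R(S)\ge\frac{K}{16\,S^3}.$$

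*For every kernel and $S\ge L$, it holds that $R_{\rm seq}(S)\le1+K/\lfloor S/L\rfloor$.*

*Proof.* For additive $g$, induction shows that $\varphi(y_i)$ equals $\kappa^L\sum_{e<K}\varphi(\xi_{i+e})$ plus a constant. One register maintains the sum.

Otherwise, apply Lemma 2 at a regular signal. For sequential scanners, choose $P=2^v$ with $2S\le P<4S$. If $P\le K/4$, then Lemma 12(a) requires $K/8$ reads for every $2P<8S$ outputs. If $P>K/4$, the claimed bound is below one, and it holds because every sample affects an output. For arbitrary scanners, choose $m:=\lfloor S^{3/2}\rfloor+1\le2S^{3/2}$. Then $m^{2/3}>S$, and Lemma 12(b) requires $K/(4m)$ reads for every $m$ outputs.

For the upper bound, $b:=\lfloor S/L\rfloor$ adjacent windows are evaluated in one pass over $K+b-1$ samples. Each window keeps a stack of at most $L$ completed subtrees. ∎

**Example 14.** Let $g(x,x')=\tanh(w_1x+w_2x'+w_0)$ with $w_1w_2\ne0$. Here $\theta$ is constant. Additivity would give $\theta(x,x')=\varphi'(x')/\varphi'(x)$, so $\varphi$ and $g$ would be affine. Thus the lower bounds hold for all such weights.

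## VI. Optimality of the Mixed Fashion for CNNs

This section treats multi-channel networks with different weights in each layer. The input is scalar. Layer $j$ consists of a convolution of size $c_j$, a bias, the non-linearity $\sigma(x)=\max\{x,\beta x\}$ with fixed $\beta\in[0,1]$, and channel-wise max-pooling or average pooling of size $k_j\le c_j$. Layers without pooling have $k_j=1$. Let $W$ be the largest number of channels, $k_{\max}:=\max_jk_j$ and $S_0:=W\sum_j(c_j+k_j)$.

The network is *alive* if, for some constant input, no argument of $\sigma$ vanishes and every layer has a channel in which $\sigma$ has non-zero slope. For $\beta>0$, this holds for almost all biases. For $\beta=0$, some such condition is needed, since the network may be constant.

**Theorem 15.** *For each architecture there is a non-zero polynomial $\Pi$ in the filter weights such that every alive network with $\Pi\ne0$ satisfies*

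$$\frac{B}{8S}\ \le\ R(S)\ \le\ 2Wk_{\max}\frac BS\qquad\text{for }2S_0\le S\le B.$$

*The lower bound holds for all $S\le B$. The upper bound holds for all weights, and it is achieved by $k_\ell^*$ shifted passes in the mixed fashion for a suitable $\ell$.*

*Proof.* *Upper bound.* Each pass reads the signal from left to right, so $k_\ell^*$ passes cost $k_\ell^*$ reads per output. A layer $j\le\ell$ retains $c_j-1$ inputs of its convolution and $k_j-1$ inputs of its pooling kernel. A layer $j>\ell$ does so for each of its $k_{j-1}^*/k_\ell^*$ fragments. By (1), $S_0+WB/k_\ell^*$ registers suffice.

Choose the least $\ell$ with $WB/k_\ell^*\le S/2$. It exists because $B/K\le\sum_jc_j$, and it is positive because $S\le B$. Minimality gives $k_\ell^*\le2Wk_{\max}B/S$.

*Choice of $\Pi$.* A *pattern* assigns a slope $1$ or $\beta$ to each channel, with a non-zero slope in every layer. It also selects the first or last sample in each max-pooling channel, and one output channel with non-zero slope. With the biases omitted, a pattern turns the network into a linear filter whose taps are polynomials in the weights. Let $H$ be its matrix.

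Fix a path of channels with non-zero slopes that ends in the selected output channel. In layer $j$, set the weight at one offset $e_j\in[0,c_j)$ on this path to one, and all other weights to zero. The filter becomes $z^ep(z)$, where $e=\sum_jk_{j-1}^*e_j$ and $p\ne0$ does not depend on the offsets. Since $c_j\ge k_j$, induction on the layers shows that $e$ takes every value in $[0,E)$, where $E:=B-K+1\ge K$. In particular, $E>B/2$.

Let $|I|=2S$ and $|Q|<E/2$, and let $n_0$ be the lowest exponent of $p$. The average of $|(I+n_0+e)\cap Q|$ over $e\in[0,E)$ is at most $|I||Q|/E<S$. For some $e$, more than $S$ rows therefore have their first non-zero entries in distinct columns outside $Q$. Hence $H[I,Q^c]$ has a minor of size $S+1$ that is a non-zero polynomial in the weights. For $S\le B$, only finitely many polynomials arise in this way, since each matrix entry is zero or one of $B$ taps.

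Next, define vectors $\gamma_j$ from $\gamma_0:=1$ by multiplying $\gamma_{j-1}$ with the sum of the $c_j$ weight matrices of layer $j$, and then with the slopes. In each channel with non-zero slope, the entry of $\gamma_j$ is a non-zero polynomial, as is seen along a path ending in that channel. Let $\Pi$ be the product of these entries and of the above minors, over all patterns.

*Lower bound.* Let $x$ be the constant from the definition of being alive, and consider the ramp $\xi_n=x+\eta n$. For sufficiently small $\eta>0$, depending on $D$, all arguments of $\sigma$ keep their signs. In the dilated fashion, every channel of layer $j$ is then an affine function of the position, with increments $\eta\gamma_j$.

As $\Pi\ne0$, max-pooling in a channel with non-zero slope has a strict maximum, either always at the first or always at the last sample. Channels with zero slope vanish near the ramp. On an open set, the selected output channel is thus affine, with the Jacobian $H$ of one pattern. Lemma 2 now requires at least $E/2>B/4$ reads for every $2S$ outputs. ∎

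## VII. Conclusions

The redundancy of repeated passes is in general the price of a small memory. For generic CNNs, the product of memory and reads per output is proportional to the receptive field size. The mixed fashion, introduced in [1] to control the output resolution, attains this tradeoff. The exceptions were classified in three settings. For sequential linear scanning, all savings are explained by one block recursion. Among repeated linear layers, only the masks of Theorem 8(a) have bounded sequential cost. Among the pooling kernels of Sect. V, only the additive ones have bounded cost, in any output order.

The analysis concerns one-dimensional signals and exact arithmetic. A characterization for every linear filter in arbitrary output order remains open. For non-additive kernels, the sequential bounds differ by a factor of order $\log K$, and it is not known whether $S^3$ can be replaced by $S$ in Theorem 13.

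## Appendix: Scanning with Finite Words

Theorem 6 does not depend on real registers or on tameness. Let the samples now be integers in $[0,N)$ with $N\ge2$. The coefficients are part of the program, and the index of the next output is available for free. The counting argument in (a) follows [7], [8].

**Proposition 16.** *(a) A deterministic sequential algorithm for $h$ with at most $N^S$ memory states and arbitrary operations needs, asymptotically and on average over all inputs, at least $\varepsilon^2\operatorname{Rec}_h(S')/120$ reads per output.*

*(b) If $h$ has integer taps, then $\operatorname{Rec}_h(S)$ reads per output suffice with $O(S\log(N\|h\|_1)+\log B)$ bits of memory.*

*Proof.* (a) Fix a block $I$ of $4S$ consecutive outputs and a memory state at its start. The inputs on which the algorithm completes the block from this state split into classes. Each class is defined by a read set $Q$ and the values $\xi_Q$, and the emitted values are constant on it.

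If $\operatorname{rank}J[I,Q^c]>S$, choose $S+1$ independent columns outside $Q$. Once all other samples are fixed, at most one of the $N^{S+1}$ values of these samples makes the emitted block correct. Summing over the classes and the $N^S$ states shows that the actual run has rank above $S$ on a fraction of at most $1/N\le1/2$ of the inputs. On all other inputs, (5) holds. The claim follows by summing over the blocks.

(b) Restricting the support of $uh$ imposes homogeneous linear equations with integer coefficients on $u$. An optimal $u$ can therefore be chosen with coprime integer coefficients. Take a prime $p$ with $N\|h\|_1<p\le2N\|h\|_1$. Modulo $p$, the polynomial $u$ is non-zero, and neither its degree nor the support of $uh$ grows. The scanner of Lemma 4 thus computes all outputs modulo $p$. These residues determine the outputs exactly, since the outputs lie in a known interval of fewer than $p$ integers. Besides $S$ residues, only counters of $O(\log(B+S))$ bits are stored. ∎
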